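\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{rem}{Remark}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Zp}{\mathbb{Z}_+}
\newcommand{\Sm}{\mathbb{S}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\gr}{gr}
\DeclareMathOperator{\rank}{rank}
\renewcommand{\paragraph}[1]{\smallskip\noindent\textbf{#1.} }

\title{Interval-valued estimation for switched linear systems:\\ a Hautus test under arbitrary switching}
\author{Claude}
\date{Autonomous unpublished manuscript}

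\begin{document}
\maketitle

\begin{abstract}
\noindent This paper determines when a discrete-time switched linear system, with finitely many modes and an arbitrary but measured switching signal, admits an exponentially convergent interval-valued state estimator. We prove that (i) the worst growth rate of trajectories with zero output, if positive, is exactly that of a hidden subsystem made of one subspace and finitely many switching cycles; (ii) consequently, such an estimator exists if and only if all periodic switching signals pass the Hautus test with a common margin, and their unobservable multipliers give the infimal decay rate; (iii) in that case, if the noise bounds are constant and the disturbance acts in every state direction, linear programming yields finite-memory estimators whose radius is within any factor $1+\varepsilon$ of the smallest worst-case radius. The underlying spectral formula extends the Berger--Wang theorem to systems with outputs. Unlike that theorem, it fails for infinite compact sets of modes.
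\end{abstract}

\section{Introduction}
A guaranteed estimator must return, at each instant, a set containing every state that agrees with the model, the noise bounds and the measurements. When this set is a box, one speaks of an interval observer or interval-valued estimator \cite{Gouze,Efimov}. For a linear time-invariant plant, it is known exactly when such a device can forget its initial uncertainty at an exponential rate: the plant must pass the Hautus detectability test \cite{Hautus}. The unobservable subspace carries the only obstruction, and the spectral radius on that subspace is the limit on the rate.

The situation is less clear for switched linear systems under arbitrary switching. Bako and Andrieu \cite{BA} derive the tightest interval estimator associated with given mode-dependent gains $L_i$, together with convex conditions for finding gains that stabilize the matrices $A_i-L_iC_i$. They identify conservatism as the main weakness of the available designs. When such a design fails, one cannot tell whether the fault lies with the matrix inequalities, with the structure of the observer, or with the plant.

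We remove this ambiguity. A periodic switching signal of period $k$ defines a time-invariant system over one period, to which the Hautus test applies \cite{BC}. Let $\mu^\star$ be the supremum of $|\lambda|^{1/k}$ over all periodic signals and all their unobservable multipliers $\lambda$. Clearly no estimator converges faster than $\mu^\star$. We prove that, in discrete time and with finitely many modes, \emph{there is no other obstruction}: every rate in $(\mu^\star,1)$ can be guaranteed for all measured switching signals at once. This comes from a structural result, Theorem~\ref{thm:main}, which plays the role of the Kalman decomposition. The states that are invisible at the output may fill infinitely many subspaces, depending on the switching. Yet their worst growth rate is always realized exactly on a single subspace, by finitely many cycles that can be concatenated freely.

The closest earlier results are the following. Lee and Khargonekar \cite{LK} characterize the existence of stabilizing gains that depend on finitely many past modes by an increasing sequence of matrix inequalities. This certifies success, but no finite number of infeasible levels certifies failure. Babaali and Egerstedt \cite{BE} show that observability along all sufficiently long paths is decidable, a question in which growth rates play no part. Jungers, Kundu and Heemels \cite{JKH} obtain periodic obstructions, and decide detectability, for a single matrix $A$ whose measurements are subject to constrained losses. Finally, when there are no outputs, our formula is the theorem of Berger and Wang \cite{BW}, which also holds for switching constrained by a graph \cite{Kozyakin}. We use that theorem, but it does not apply directly. Invisibility is not a finite-state constraint on the switching, and the invisible growth rate is discontinuous in the system matrices (see Section~\ref{sec:examples}). To our knowledge, neither the hidden subsystem nor the formula was known for general switched pairs $(A_i,C_i)$.

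\paragraph{Outline}Section~\ref{sec:prelim} states the problem and recalls some facts. Section~\ref{sec:hidden} constructs the hidden subsystem and proves the spectral formula. Section~\ref{sec:estimator} derives the existence criterion and a nearly tight design. Section~\ref{sec:appl} treats related problems, Section~\ref{sec:examples} gives examples, and Section~\ref{sec:conclusion} concludes.

\paragraph{Notations}Absolute values of vectors and matrices, and inequalities between them, are taken entrywise. We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_\infty$ for the maximum norm, and likewise for the induced matrix norms. The symbol $\one$ is the vector of ones, $M^\dagger$ is the pseudo-inverse of $M$, and $\rho$ is the spectral radius of a matrix or the joint spectral radius of a set of matrices. A maximum over the empty set is $0$.

\section{Preliminaries}\label{sec:prelim}
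\subsection{Setting of the estimation problem}
We study the system
\begin{equation}\label{eq:sys}
x(t+1)=A_{\sigma(t)}x(t)+B_{\sigma(t)}w(t),\qquad y(t)=C_{\sigma(t)}x(t)+v(t),\qquad t\in\Zp,
\end{equation}
with real matrices, state $x(t)\in\R^n$ and switching signal $\sigma:\Zp\to\Sm=\{1,\ldots,s\}$.

\begin{assumption}\label{ass}
The signal $\sigma$ is arbitrary and $\sigma(t)$ is known at time $t$. Moreover
$$|x(0)-c_0|\le p_0,\qquad |w(t)-c_w(t)|\le p_w(t),\qquad |v(t)-c_v(t)|\le p_v(t),$$
where the centers and the nonnegative radii are known and bounded.
\end{assumption}

\begin{definition}\label{def:est}
An \emph{interval-valued estimator} computes, at each time $t$, a center $c(t)$ and a radius $p(t)$ from $(c_0,p_0)$ and from the values of $\sigma,y,c_w,p_w,c_v,p_v$ up to time $t$, in such a way that:
\begin{enumerate}
\item $|x(t)-c(t)|\le p(t)$ for every trajectory on $[0,t]$ compatible with these data;
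\item for each fixed $\sigma$, the sequences $c$ and $p$ are bounded whenever the data are bounded.
\end{enumerate}
It has \emph{decay rate} $\gamma\in(0,1)$ if, for some $K$ independent of $\sigma$ and of the data,
\begin{equation}\label{eq:rate}
\|p(t)\|\le K\gamma^t\|p_0\|+K\sum_{k=0}^{t}\gamma^{t-k}\big(\|p_w(k)\|+\|p_v(k)\|\big)\qquad\forall t\in\Zp .
\end{equation}
It is \emph{exponentially convergent} if it has some decay rate.
\end{definition}
Conditions 1 and 2 are those of \cite{BA}. They require neither linearity nor finite memory.

\subsection{Invisible states and unobservable multipliers}
A \emph{word} $\omega=i_0\cdots i_{k-1}$ is a finite sequence of modes in chronological order, and $|\omega|=k$ is its length. Put
$$A_\omega=A_{i_{k-1}}\cdots A_{i_0},\qquad
O_\omega=\begin{bmatrix}C_{i_0}\\ C_{i_1}A_{i_0}\\ \vdots\\ C_{i_{k-1}}A_{i_{k-2}}\cdots A_{i_0}\end{bmatrix},\qquad
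\cN_\omega=\ker O_\omega,\qquad \cI_\omega=A_\omega\cN_\omega .$$
For the empty word, $A_\omega=I$ and $\cN_\omega=\R^n$. Thus $\cN_\omega$ and $\cI_\omega$ collect the initial and final states of the noise-free trajectories with zero output along $\omega$. We call these trajectories \emph{invisible}. Define
$$d(\omega)=\dim\cI_\omega,\qquad g(\omega)=\max\{\|A_\omega x\|:x\in\cN_\omega,\ \|x\|\le1\},\qquad g_k=\max_{|\omega|=k}g(\omega).$$
The sequence $g_k$ is submultiplicative (see Lemma~\ref{lem:closing}), so we may define the \emph{invisible growth rate}
\begin{equation}\label{eq:gamma}
\gamma^\star=\lim_{k\to\infty}g_k^{1/k}=\inf_{k\ge1}g_k^{1/k}.
\end{equation}

\begin{definition}
An \emph{unobservable multiplier} of a nonempty word $\omega$ is a number $\lambda\in\mathbb{C}$ such that
$$\rank\begin{bmatrix}\lambda I-A_\omega\\ O_\omega\end{bmatrix}<n .$$
Let $\mu(\omega)$ be the largest modulus of these multipliers, and set
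$$\mu_N=\max_{1\le|\omega|\le N}\mu(\omega)^{1/|\omega|},\qquad \mu^\star=\sup_N\mu_N .$$
\end{definition}
If $A_\omega z=\lambda z$ and $O_\omega z=0$, then $O_{\omega^k}z=0$ for all $k$. A real linear map and its complexification have the same Euclidean norm, so $\mu(\omega)^k\le g(\omega^k)$. Hence
\begin{equation}\label{eq:easy}
\mu^\star\le\gamma^\star .
\end{equation}

\subsection{Background on the joint spectral radius}
For a bounded set $\cM$ of square matrices,
$$\rho(\cM)=\lim_{k\to\infty}\sup\{\|M_k\cdots M_1\|^{1/k}:M_j\in\cM\}.$$
We use the following classical facts; see \cite{BW,Jungers}.

\begin{lem}\label{lem:jsr}
Let $\cM$ be nonempty and bounded.
\begin{enumerate}
\item[(a)] If $\rho(\cM)<1$, then $\sup_{M\in\cM}\|M\|_*<1$ for some induced norm $\|\cdot\|_*$.
\item[(b)] The convex hull of $\cM\cup(-\cM)$ has the same joint spectral radius as $\cM$.
\item[(c)] (Berger--Wang) $\rho(\cM)=\sup\{\rho(M_k\cdots M_1)^{1/k}:k\ge1,\ M_j\in\cM\}$.
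\item[(d)] If $\cM$ is finite and $\rho(\cM)\ge1$, there is a sequence $(M_k)$ in $\cM$ such that $M_k\cdots M_1$ does not tend to $0$.
\end{enumerate}
\end{lem}

\section{The hidden subsystem of a switched linear system}\label{sec:hidden}
\subsection{A closing property}
An invisible trajectory that nearly returns to its initial direction cannot in general be repeated, because the output must vanish exactly. Exact returns come from counting dimensions. Arguments of this kind, based on a repeated block, appear in \cite{LW,BE}.

Given a nonempty word $\alpha$, call a possibly empty word $\beta$ a \emph{return} of $\alpha$ if
$$d(\alpha\beta\alpha)=d(\alpha)\ge1 .$$

\begin{lem}\label{lem:closing}
For all words $\alpha$ and $\beta$:
\begin{enumerate}
\item[(P1)] $g(\alpha\beta)\le g(\alpha)g(\beta)$ and $d(\alpha\beta)\le\min\{d(\alpha),d(\beta)\}$. Also $g(\alpha)=0$ if $d(\alpha)=0$.
\end{enumerate}
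If $\beta$ is a return of $\alpha$, then
\begin{equation}\label{eq:loop}
\cI_\alpha\subset\cN_{\beta\alpha}\qquad\text{and}\qquad A_{\beta\alpha}\cI_\alpha=\cI_\alpha .
\end{equation}
Fix an orthonormal basis of $\cI_\alpha$ and let $M_\alpha(\beta)$ be the matrix of $A_{\beta\alpha}$ restricted to $\cI_\alpha$. For all returns $\beta,\beta_1,\ldots,\beta_m$ of $\alpha$:
\begin{enumerate}
\item[(P2)] $\|M_\alpha(\beta)\|\le g(\beta\alpha)$;
\item[(P3)] $g(\alpha\beta_1\alpha\cdots\beta_m\alpha)\le g(\alpha)\,\|M_\alpha(\beta_m)\cdots M_\alpha(\beta_1)\|$.
\end{enumerate}
\end{lem}
\begin{proof}
We have $\cN_{\alpha\beta}=\{x\in\cN_\alpha:A_\alpha x\in\cN_\beta\}$, and therefore
\begin{equation}\label{eq:image}
\cI_{\alpha\beta}=A_\beta(\cI_\alpha\cap\cN_\beta)\subset\cI_\beta .
\end{equation}
These two identities give (P1). Applying \eqref{eq:image} to the splittings $\alpha(\beta\alpha)$ and $(\alpha\beta)\alpha$ yields
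$$A_{\beta\alpha}(\cI_\alpha\cap\cN_{\beta\alpha})=\cI_{\alpha\beta\alpha}\subset\cI_\alpha .$$
For a return, the two ends have the same dimension. This forces \eqref{eq:loop}, and (P2) follows. Finally, a state $x$ that is invisible along the word in (P3) belongs to $\cN_\alpha$. So $A_\alpha x$ lies in $\cI_\alpha$ and has norm at most $g(\alpha)\|x\|$. The rest of the word acts on it through $M_\alpha(\beta_m)\cdots M_\alpha(\beta_1)$.
\end{proof}

\subsection{Exact description of the invisible growth}
Lemma~\ref{lem:closing} produces cycles, but does not say that they grow as fast as the worst trajectory. The next lemma is the key step. We state it for any data with properties (P1)--(P3), because it will also be applied to limits that need not come from a system.

\begin{lem}\label{lem:key}
Let $g\ge0$ and $d\in\{0,\ldots,n\}$ be functions on the words over $\Sm$. To each return $\beta$ of each word $\alpha$, attach a real $d(\alpha)\times d(\alpha)$ matrix $M_\alpha(\beta)$. Assume that (P1)--(P3) hold and that the number $\gamma^\star$ defined by \eqref{eq:gamma} is positive. Then there are a word $\alpha$ and finitely many returns $\beta_1,\ldots,\beta_m$ of $\alpha$ such that
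$$\rho\Big(\big\{(\gamma^\star)^{-|\beta_j\alpha|}M_\alpha(\beta_j):1\le j\le m\big\}\Big)\ge1 .$$
\end{lem}
\begin{proof}
Dividing $g(\omega)$ by $(\gamma^\star)^{|\omega|}$ and $M_\alpha(\beta)$ by $(\gamma^\star)^{|\beta\alpha|}$ preserves (P1)--(P3). We may thus assume $\gamma^\star=1$. For a set $\cW$ of words, put
$$\gr(\cW)=\limsup_{k\to\infty}\ \max\{g(\omega):\omega\in\cW,\ |\omega|=k\}^{1/k}\ \le1 .$$

\emph{Step 1: choice of a dimension.} Let $\cW_r=\{\omega:d(\omega)\ge r\}$. By (P1), every contiguous subword of a member of $\cW_r$ is in $\cW_r$. Also $\gr(\cW_1)=1$, and $\cW_{n+1}$ is empty. Let $r$ be the largest integer with $\gr(\cW_r)=1$. Since $\gr(\cW_{r+1})<1$, there is $\ell\ge1$ such that
\begin{equation}\label{eq:half}
g(\omega)\le1/2\quad\text{whenever }|\omega|=\ell\text{ and }d(\omega)>r .
\end{equation}

\emph{Step 2: choice of the word $\alpha$.} Call \emph{blocks} the words of length $\ell$ in $\cW_r$. There are finitely many of them. For a set $\cB$ of blocks, let $\cW_r(\cB)$ be the set of concatenations of members of $\cB$, the empty one included, that belong to $\cW_r$.

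If $\cB$ contains all blocks, each word of $\cW_r$ is a word of $\cW_r(\cB)$ followed by fewer than $\ell$ letters. In that case $\gr(\cW_r(\cB))=1$. Now take $\cB$ minimal for inclusion among the sets with $\gr(\cW_r(\cB))=1$. It contains a block $\alpha$ with $d(\alpha)=r$, since otherwise \eqref{eq:half} would bound this growth rate by $2^{-1/\ell}$.

Put $\cV=\cW_r(\cB\setminus\{\alpha\})$. By minimality $\gr(\cV)<1$, so there are $K>0$ and $\theta\in(0,1)$ with
\begin{equation}\label{eq:decay}
g(\beta)\le K\theta^{|\beta|}\qquad\forall\beta\in\cV .
\end{equation}
Let $\cM$ be the set of matrices $M_\alpha(\beta)$ for which $\beta\in\cV$ is a return of $\alpha$. By (P1) and (P2), these satisfy
\begin{equation}\label{eq:null}
\|M_\alpha(\beta)\|\le Kg(\alpha)\theta^{|\beta|}.
\end{equation}

\emph{Step 3: $\cM$ is nonempty and $\rho(\cM)\ge1$.} A word $\omega\in\cW_r(\cB)$ either lies in $\cV$, or can be cut at its blocks equal to $\alpha$:
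$$\omega=\beta_0\,\alpha\beta_1\alpha\cdots\beta_k\alpha\,\beta_{k+1},\qquad k\ge0,\quad \beta_0,\ldots,\beta_{k+1}\in\cV .$$
For $1\le j\le k$ we have $r\le d(\omega)\le d(\alpha\beta_j\alpha)\le d(\alpha)=r$, so $\beta_j$ is a return of $\alpha$. By (P1) and (P3),
\begin{equation}\label{eq:cut}
g(\omega)\le g(\beta_0)\,g(\alpha)\,\|M_\alpha(\beta_k)\cdots M_\alpha(\beta_1)\|\,g(\beta_{k+1}).
\end{equation}
Suppose that $\cM$ is empty or that $\rho(\cM)<1$. By Lemma~\ref{lem:jsr}(a), there is an induced norm in which all members of $\cM$ have norm less than $1$. We can then find $\eta\in(\theta,1)$ such that
$$\|M_\alpha(\beta)\|_*\le\eta^{|\beta\alpha|}\qquad\text{for all returns }\beta\in\cV .$$
Indeed, by \eqref{eq:null} the value $\eta=\sqrt\theta$ works for all but finitely many $\beta$, and increasing $\eta$ takes care of the others. With \eqref{eq:decay} and \eqref{eq:cut}, this gives $g(\omega)\le K'\eta^{|\omega|}$ on $\cW_r(\cB)$ for some constant $K'$. This contradicts $\gr(\cW_r(\cB))=1$.

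\emph{Step 4: finitely many returns suffice.} Choose a finite set $\cM_0\subset\cM$ with the same linear span as $\cM$. The convex hull of $\cM_0\cup(-\cM_0)$ is a neighborhood of $0$ in this span. By \eqref{eq:null}, it contains $M_\alpha(\beta)$ for all but finitely many returns $\beta\in\cV$. Add the exceptions to $\cM_0$. Lemma~\ref{lem:jsr}(b) then gives $\rho(\cM_0)=\rho(\cM)\ge1$.
\end{proof}

We can now state the main result.

\begin{thm}\label{thm:main}
Consider any finite family of real pairs $(A_i,C_i)$, $i\in\Sm$.
\begin{enumerate}
\item If $\gamma^\star>0$, there are a subspace $\cH\ne\{0\}$ of $\R^n$ and finitely many nonempty words $\omega_1,\ldots,\omega_m$ such that
\begin{equation}\label{eq:hidden}
O_{\omega_j}\cH=\{0\},\qquad A_{\omega_j}\cH=\cH\qquad(1\le j\le m)
\end{equation}
and
\begin{equation}\label{eq:exact}
\rho\Big(\big\{(\gamma^\star)^{-|\omega_j|}A_{\omega_j}|_{\cH}:1\le j\le m\big\}\Big)=1 .
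\end{equation}
\item In all cases, $\gamma^\star=\mu^\star$.
\end{enumerate}
\end{thm}
\begin{proof}
Apply Lemma~\ref{lem:key} and set $\cH=\cI_\alpha$ and $\omega_j=\beta_j\alpha$. Then \eqref{eq:hidden} is \eqref{eq:loop}, and the left side of \eqref{eq:exact} is at least $1$. A concatenation $\omega$ of $k$ of the words $\omega_j$ again satisfies \eqref{eq:hidden}, and $k\le|\omega|\le k\max_j|\omega_j|$. The corresponding product of normalized matrices has norm at most $g(\omega)/(\gamma^\star)^{|\omega|}$. By \eqref{eq:gamma}, the left side of \eqref{eq:exact} is therefore at most $1$.

If $\gamma^\star=0$, the second statement follows from \eqref{eq:easy}. Otherwise let $\eta\in(0,1)$. By Lemma~\ref{lem:jsr}(c), some concatenation $\omega$ of $k\ge1$ of the words $\omega_j$ satisfies
$$\rho(A_\omega|_{\cH})\ge\eta^k(\gamma^\star)^{|\omega|}\ge(\eta\gamma^\star)^{|\omega|}.$$
Since $O_\omega\cH=\{0\}$, every eigenvalue of $A_\omega|_{\cH}$ is an unobservable multiplier of $\omega$. Thus $\mu^\star\ge\eta\gamma^\star$. Let $\eta\to1$ and use \eqref{eq:easy}.
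\end{proof}

\begin{cor}\label{cor:detect}
We have $\mu^\star<1$ if and only if, for every switching signal, every noise-free trajectory with identically zero output tends to $0$.
\end{cor}
\begin{proof}
Such a trajectory obeys $\|x(t)\|\le g_t\|x(0)\|$, and $g_t\to0$ when $\gamma^\star=\mu^\star<1$. If $\mu^\star\ge1$, then by \eqref{eq:exact} the maps $A_{\omega_j}|_{\cH}$ have joint spectral radius at least $1$. Lemma~\ref{lem:jsr}(d) provides an invisible trajectory that starts in $\cH$ and does not tend to $0$.
\end{proof}

\subsection{A finite approximation of the test}
Without outputs, the convergence in the Berger--Wang formula is uniform in the matrices \cite{Bochi}. Although $\mu^\star$ is discontinuous, a uniform statement holds here as well.

\begin{thm}\label{thm:uniform}
For all $n$, $s$ and $\varepsilon>0$ there is an integer $N=N(n,s,\varepsilon)$ such that every system with $n$ states and $s$ modes satisfies
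$$\mu_N\ \le\ \mu^\star\ \le\ \min_{1\le k\le N}g_k^{1/k}\ \le\ \mu_N+\varepsilon\max_i\|A_i\| .$$
\end{thm}
\begin{proof}
Only the last inequality needs proof. It is trivial if all $A_i$ vanish, and otherwise we can rescale so that $\max_i\|A_i\|=1$. Suppose that for each $j$ some system violates it with $N=j$. Mark the quantities of this system by a superscript $(j)$ and put $a_j=\mu^{(j)}_j\in[0,1]$. Then
\begin{equation}\label{eq:violate}
g_k^{(j)}>(a_j+\varepsilon)^k\qquad(1\le k\le j).
\end{equation}
There are countably many words, and all the numbers $g^{(j)}(\omega)$ and $\|M^{(j)}_\alpha(\beta)\|$ are at most $1$. By diagonal extraction, there is a subsequence along which $a_j\to a$, each $d^{(j)}(\omega)$ is eventually equal to some $d(\omega)$, each $g^{(j)}(\omega)$ tends to some $g(\omega)$, and $M^{(j)}_\alpha(\beta)\to M_\alpha(\beta)$ whenever $\beta$ is a return of $\alpha$ for $d$.

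Each instance of (P1)--(P3) involves finitely many words, so the limits satisfy (P1)--(P3). By \eqref{eq:violate}, their growth rate is at least $a+\varepsilon$. As in the previous proof, Lemma~\ref{lem:key} and Lemma~\ref{lem:jsr}(c) give a word $\omega=\beta_1\alpha\cdots\beta_k\alpha$, built from returns of some $\alpha$, such that
$$\rho\big(M_\alpha(\beta_k)\cdots M_\alpha(\beta_1)\big)>(a+\varepsilon/2)^{|\omega|}.$$
For large $j$ in the subsequence, these words are also returns for system $j$, the same strict inequality holds for the matrices $M^{(j)}_\alpha$, and $|\omega|\le j$. By \eqref{eq:loop} we get $a_j\ge\mu^{(j)}(\omega)^{1/|\omega|}>a+\varepsilon/2$, which contradicts $a_j\to a$.
\end{proof}

\section{Closed-loop interval estimator}\label{sec:estimator}
\subsection{Existence and best decay rate}
We use the truncated center-radius recursion of \cite{BA}, with a gain that depends on the whole window of modes. Fix $q\ge1$. At time $t$, let $m=\min\{t,q\}$, $\omega=\sigma(t-m)\cdots\sigma(t-1)$ and $i=\sigma(t)$. Stack $w(t-m),\ldots,w(t-1)$ in a vector $\mathbf{w}$, and stack the values of $y$ and $v$ at times $t-m,\ldots,t$ in $\mathbf{y}$ and $\mathbf{v}$. Iterating \eqref{eq:sys} gives
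$$x(t)=A_\omega x(t-m)+E_\omega\mathbf{w},\qquad \mathbf{y}=O_{\omega i}\,x(t-m)+D_{\omega i}\mathbf{w}+\mathbf{v},$$
where $E_\omega$ and $D_{\omega i}$ depend only on the indicated words. For any gain $L=L_{\omega i}$, it follows that
$$x(t)=Fx(t-m)+G\mathbf{w}+L(\mathbf{y}-\mathbf{v}),\qquad F=A_\omega-LO_{\omega i},\quad G=E_\omega-LD_{\omega i}.$$
Stack the centers and radii in the same way. By induction on $t$, condition 1 of Definition~\ref{def:est} holds for
\begin{equation}\label{eq:est}
\begin{aligned}
c(t)&=Fc^-+Gc_{\mathbf{w}}+L(\mathbf{y}-c_{\mathbf{v}}),\\
p(t)&=|F|p^-+|G|p_{\mathbf{w}}+|L|p_{\mathbf{v}},
\end{aligned}
\end{equation}
where $(c^-,p^-)$ is $(c_0,p_0)$ if $t<q$ and $(c(t-q),p(t-q))$ otherwise. This recursion has finite memory and uses finitely many gains.

\begin{thm}\label{thm:exist}
Consider system \eqref{eq:sys} under Assumption~\ref{ass}.
\begin{enumerate}
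\item If $\mu^\star<\gamma<1$, some recursion \eqref{eq:est} is an interval-valued estimator with decay rate $\gamma$.
\item No interval-valued estimator has a decay rate smaller than $\mu^\star$.
\item If $\mu^\star>1$, or if $\mu^\star=1$ and every $B_i$ has rank $n$, there is no interval-valued estimator at all.
\end{enumerate}
In particular, an exponentially convergent estimator exists if and only if $\mu^\star<1$.
\end{thm}
\begin{proof}
\emph{1.} By Theorem~\ref{thm:main}, there is $q$ with $\sqrt n\,g_q\le\gamma^q$. Take $L_{\omega i}=A_\omega O_{\omega i}^\dagger$. Then $F$ is $A_\omega$ composed with the orthogonal projection onto $\cN_{\omega i}\subset\cN_\omega$. For $t\ge q$ we get $\|F\|_\infty\le\sqrt n\,g(\omega)\le\gamma^q$, and hence
$$\|p(t)\|_\infty\le\gamma^q\|p(t-q)\|_\infty+K\sum_{k=t-q}^t\big(\|p_w(k)\|+\|p_v(k)\|\big)$$
with $K$ independent of $\sigma$. Iterating this inequality gives \eqref{eq:rate}. The same contraction shows that $c$ is bounded for bounded data.

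\emph{2.} Let $A_\omega z=\lambda z$, $O_\omega z=0$ and $\|z\|_\infty=1$. Repeat $\omega$ periodically, with $c_0=0$, $p_0=\one$, zero noise bounds and $y\equiv0$. The real and imaginary parts of $z$ are both compatible initial states. Any estimator therefore satisfies $\|p(k|\omega|)\|_\infty\ge|\lambda|^k/2$ for all $k\ge1$. This proves statement 2, and also statement 3 when $\mu^\star>1$.

\emph{3.} Let $\mu^\star=1$, let every $B_i$ have rank $n$, and suppose that an estimator exists. Fix a signal $\sigma$ in which every finite word occurs. Take all centers equal to zero, $y\equiv0$, $p_0=0$, $p_v=0$, and a constant $p_w$ such that $|B_i^\dagger e|\le p_w$ for all $i$ and all unit vectors $e$. By Definition~\ref{def:est}, the states compatible with these data have norm at most some constant $R>0$, at all times.

Let $k\ge3$. Since $g_k\ge1$, some word of length $k$ has an invisible trajectory $\xi(0),\ldots,\xi(k)$ with $\|\xi(k)\|\ge\|\xi(0)\|>0$. None of these states is zero. Put
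$$h_\tau=\sum_{j=1}^\tau\frac1{\|\xi(j)\|},\qquad x(\tau)=h_\tau\xi(\tau).$$
Then $x(0)=0$, and $x$ follows the same word with the unit perturbations $\xi(\tau+1)/\|\xi(\tau+1)\|$. Its output is zero for $\tau\le k-1$. Place it at an occurrence of the word in $\sigma$, preceded by the zero trajectory. We obtain $h_\tau\|\xi(\tau)\|\le R$ for $\tau\le k-1$. Thus $h_\tau-h_{\tau-1}\ge h_\tau/R\ge h_{\tau-1}/R$ for $1\le\tau\le k-1$, and
$$R\ \ge\ h_{k-1}\|\xi(k-1)\|\ \ge\ \Big(1+\frac1R\Big)^{k-2}\frac{\|\xi(k-1)\|}{\|\xi(1)\|}\ \ge\ \frac{(1+1/R)^{k-2}}{\max_i\|A_i\|^2}.$$
This is false for large $k$.
\end{proof}

\begin{rem}
The rank condition in statement 3 cannot be dropped, as the scalar system $A=1$, $B=C=0$ shows. Nor can the common margin in the condition $\mu^\star<1$. There are real pairs with joint spectral radius $1$ all of whose finite products have spectral radius less than $1$ \cite{BM}. With $C_i=0$, each periodic signal then passes the Hautus test although $\mu^\star=1$.
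\end{rem}

\subsection{A nearly tight design method}
Assume now that $p_w$ and $p_v$ are constant. For a word $\omega$, a mode $i$ and a vector $\pi\ge0$, consider the trajectories of \eqref{eq:sys} along $\omega i$ such that
\begin{equation}\label{eq:zero}
|x(0)|\le\pi,\qquad |w|\le p_w,\qquad |v|\le p_v,\qquad y(0)=\cdots=y(|\omega|)=0 .
\end{equation}
Let $r(\omega i;\pi)$ be the entrywise maximum of $x(|\omega|)$ over these trajectories, and set
$$r^\star(t)=r\big(\sigma(0)\cdots\sigma(t);p_0\big).$$
The set \eqref{eq:zero} is symmetric. So on the output generated by the centers, every enclosure of the state has radius at least $r^\star(t)$. Conversely, dualizing the constraint $\mathbf{y}=0$ in the linear program that defines the $j$-th entry of $r$ gives
\begin{equation}\label{eq:LP}
r_j(\omega i;\pi)=\min_L\big[\,|F|\pi+|G|p_{\mathbf{w}}+|L|p_{\mathbf{v}}\,\big]_j .
\end{equation}
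Only row $j$ of $L$ enters this problem, so a single gain attains all $n$ minima. Hence $r^\star(t)$ is the smallest worst-case radius, a standard fact of worst-case estimation \cite{MV}. Its direct computation uses the whole past. The condition $\mu^\star<1$ makes a fixed window almost as good.

\begin{thm}\label{thm:tight}
Assume that $\mu^\star<1$, that every $B_i$ has rank $n$, that $p_w$ and $p_v$ are constant, and that all entries of $p_w$ are positive. Fix $p_0$. There is $\kappa>0$ such that, for every integer $q\ge\kappa$, gains obtained from linear programs of the form \eqref{eq:LP} make \eqref{eq:est} an exponentially convergent estimator with
$$p(t)\le\Big(1+\frac\kappa q\Big)r^\star(t)\qquad\text{for all }\sigma\text{ and all }t\in\Zp .$$
\end{thm}
\begin{proof}
Apply the estimator of Theorem~\ref{thm:exist} with zero centers and zero output, so that $c\equiv0$. This gives $K>0$, independent of the word, such that every trajectory in \eqref{eq:zero} obeys $\|x(k)\|_\infty\le K(1+\|\pi\|_\infty)$ for $k\le|\omega|$. Put $b=4K(1+\|p_0\|_\infty)$. Choose $\kappa>0$ such that $|B_i^\dagger x|\le\kappa p_w$ for all $i$ whenever $\|x\|_\infty\le K(1+b)$.

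Let $\omega=i_0\cdots i_{q-1}$ and let $(x,w,v)$ satisfy \eqref{eq:zero} with $\pi=b\one$. Define
$$\tilde x(k)=\frac kq x(k),\qquad \tilde v(k)=\frac kq v(k),\qquad \tilde w(k)=\frac kq w(k)+\frac1qB_{i_k}^\dagger x(k+1).$$
This is a trajectory with zero output from $0$ to $x(q)$, and it satisfies $|\tilde v|\le p_v$ and $|\tilde w|\le(1+\kappa/q)p_w$. For $q\ge\kappa$ we deduce
\begin{equation}\label{eq:ramp}
r(\omega i;b\one)\le\Big(1+\frac\kappa q\Big)r(\omega i;0)\le2K\one\le\frac b2\one .
\end{equation}

Take the gains that solve \eqref{eq:LP} with $\pi=p_0$ when $t<q$, and with $\pi=b\one$ when $t\ge q$. In the second case \eqref{eq:ramp} gives $\|F\|_\infty\le1/2$, so the estimator is exponentially convergent. For $t<q$ we have $p(t)=r^\star(t)\le b\one$. By induction and \eqref{eq:ramp}, $p(t)\le r(\omega i;b\one)\le b\one$ for $t\ge q$. Finally $r(\omega i;0)\le r^\star(t)$, because a trajectory leaving $0$ at time $t-q$ can be extended to the past by zero. The first inequality in \eqref{eq:ramp} completes the proof.
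\end{proof}

The tightest radius obtained in \cite{BA} for given gains $L_i$ does not depend on $y$, so it is at least $r^\star(t)$. Under the hypotheses of Theorem~\ref{thm:tight}, one finite-memory estimator is thus as tight as each of these, up to the factor $1+\kappa/q$.

\section{Application to related problems}\label{sec:appl}
\subsection{Constrained switching and computation}\label{sec:graph}
Suppose that the modes are the edges of a finite directed graph and that $\sigma$ must follow a path, as happens with dwell times or packet losses. Set $g(\omega)=d(\omega)=0$ unless $\omega$ is a path, and $\mu(\omega)=0$ unless $\omega$ is a closed path. Property (P1) is preserved. If $\beta$ is a return of $\alpha$, then $\beta\alpha$ is a closed path based at the end node of $\alpha$, so these cycles can be concatenated freely. Theorems~\ref{thm:main} and~\ref{thm:uniform} and Corollary~\ref{cor:detect} therefore hold with the same proofs.

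\begin{cor}\label{cor:compute}
For rational matrices, under arbitrary or graph-constrained switching, $\mu^\star$ can be computed to any prescribed accuracy. If moreover the $A_i$ are simultaneously triangularizable over $\mathbb{C}$, then $\mu^\star=\mu_N$ for some $N$, and it is decidable whether $\mu^\star<1$.
\end{cor}
\begin{proof}
The numbers $\mu_N$ and $g_N^{1/N}$ are computable algebraic numbers. They enclose $\mu^\star$, and by Theorem~\ref{thm:main} both tend to it.

For the second claim, suppose that $\mu^\star>0$. Intersecting a common invariant flag with the complexification of $\cH$ shows that the finitely many matrices in \eqref{eq:exact} are simultaneously triangularizable. Their joint spectral radius is then the spectral radius of one of them, so $\mu^\star=\mu(\omega_j)^{1/|\omega_j|}$ for some $j$. If $\mu^\star=0$, then $\mu^\star=\mu_1$. In both cases, the search for an $N$ with $g_N<1$ or $\mu_N\ge1$ terminates.
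\end{proof}
The case where all $A_i$ are equal contains the decidability of detectability proved in \cite{JKH}.

\subsection{Switched descriptor systems}
Consider the implicit system
\begin{equation}\label{eq:descr}
P_{\sigma(t)}x(t+1)=Q_{\sigma(t)}x(t),\qquad t\in\Zp,
\end{equation}
with finitely many real pairs $(P_i,Q_i)$, possibly rectangular, and arbitrary switching. A joint spectral radius criterion is known under an index-one assumption \cite{Anh}. Theorem~\ref{thm:main} gives a periodic criterion with no assumption on the index. Let $\nu^\star$ be the supremum of $|\lambda|^{1/k}$ over all $k\ge1$, all $k$-periodic signals and all nonzero complex solutions with $x(t+k)=\lambda x(t)$ for all $t$. Set $\nu^\star=0$ if there are none.

\begin{cor}
The following statements are equivalent.
\begin{enumerate}
\item[(a)] There are $K$ and $\gamma\in(0,1)$ such that $\|x(t)\|\le K\gamma^t\|x(0)\|$ for all $\sigma$, all solutions of \eqref{eq:descr} on $\Zp$ and all $t$.
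\item[(b)] $\nu^\star<1$ and, for every $\sigma$, the only solution on $\Zp$ with $x(0)=0$ is zero.
\end{enumerate}
\end{cor}
\begin{proof}
Clearly (a) implies (b). Assume (b) and fix $\sigma$. Consider the restrictions to $[0,j]$ of the solutions on $[0,k]$ with $x(0)=0$. As $k$ grows, these finite-dimensional spaces decrease to a limit space. Each member of the limit space for $j$ extends to a member of the one for $j+1$, and hence to a solution on $\Zp$. So some finite prefix of $\sigma$ already forces $x(1)=0$. By K\"onig's lemma, one prefix length $\delta$ works for all $\sigma$.

Each word of length $\delta$ thus defines a linear map $x(0)\mapsto x(1)$ on the subspace of states from which a solution along this word starts. Write this map as a matrix $A$ restricted to the kernel of a matrix $C$. View the words of length $\delta$ as the edges of the graph whose nodes are the words of length $\delta-1$, each word going from its prefix to its suffix. Every solution of \eqref{eq:descr} is an invisible trajectory of this graph-constrained system. Conversely, an unobservable multiplier of a closed path yields a solution of the kind that defines $\nu^\star$. By Section~\ref{sec:graph}, $\gamma^\star=\mu^\star\le\nu^\star<1$, which gives (a).
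\end{proof}

\section{Examples}\label{sec:examples}
Below, $R(\theta)$ is the rotation of the plane by $\theta$, and $e_1=[1\ \ 0]^\top$.

\subsection{A system with no stabilizing mode-dependent gains}
Let
$$A_1=\begin{bmatrix}1&-1\\1&1\end{bmatrix},\qquad A_2=\begin{bmatrix}1&1\\-1&1\end{bmatrix},\qquad C_1=C_2=\begin{bmatrix}0&1\end{bmatrix}.$$
For any gains $L_1,L_2$, the average of the two matrices $A_i-L_iC_i$ fixes $e_1$. By Lemma~\ref{lem:jsr}(b), their joint spectral radius is at least $1$, so the stability conditions of \cite{BA} cannot be met. However, $O_\omega$ is invertible for $|\omega|=2$. Thus $\mu^\star=0$, and \eqref{eq:est} works with $q=1$ and $F=0$ for $t\ge1$.

\subsection{Long and fragile obstructions}
Fix $\ell\ge1$ and let
$$A_1=\tfrac12R\big(\tfrac{\pi}{2\ell}\big),\quad C_1=0,\qquad A_2=2^{2\ell+1}R\big(\tfrac\pi2\big),\quad C_2=\begin{bmatrix}0&1\end{bmatrix}.$$
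A nonzero invisible trajectory must lie on the first axis whenever mode 2 is active. Between two visits to mode 2, it therefore spends an odd multiple of $\ell$ steps in mode 1. The shortest such cycle has length $\ell+1$ and multiplier $-2^{\ell+1}$. Hence $\mu_\ell=1/2$ while $\mu^\star=2$, so the factor $\max_i\|A_i\|$ in Theorem~\ref{thm:uniform} cannot be replaced by $\mu^\star$. If the angle in $A_1$ is changed to an irrational multiple of $\pi$, however close, no second visit is possible and $\mu^\star$ drops to $1/2$.

The words that allow invisible motion need not even form a regular language. Take three modes $a,b,c$ with
$$A_a=\begin{bmatrix}1&0\\1&1\end{bmatrix},\quad A_b=A_a^{-1},\quad A_c=I,\qquad C_a=C_b=0,\quad C_c=\begin{bmatrix}0&1\end{bmatrix}.$$
For $\omega=c\,a^jb^kc$, we have $\cN_\omega\ne\{0\}$ exactly when $j=k$.

\subsection{Failure with infinitely many modes}
Let $A_\theta=2R(1)$ and $C_\theta=[\cos\theta\ \ \sin\theta]$ for $\theta\in[0,\pi]$. Any trajectory can be kept invisible by choosing $C_\theta$ orthogonal to the current state, so $\gamma^\star=2$. But the eigenvectors of every $A_\omega$ with $|\omega|\ge1$ are multiples of $[1\ \ \pm\mathrm{i}]^\top$, which no $C_\theta$ annihilates. So $\mu^\star=0$. Theorem~\ref{thm:main} is therefore false for compact sets of modes, although the Berger--Wang formula holds for them.

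\section{Conclusion}\label{sec:conclusion}
For discrete-time systems with finitely many modes and measured switching, the obstruction to exponentially convergent interval estimation is a hidden subsystem generated by finitely many cycles. It is detected by the Hautus test on periodic signals, which gives both the existence criterion and the infimal decay rate. We make no claim of computational efficiency: the number $N(n,s,\varepsilon)$ comes from a compactness argument, and the number of gains grows exponentially with the window. We also give no procedure for deciding exactly whether $\mu^\star<1$ for general matrices, a question that contains the same one for the joint spectral radius.

\end{document}
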